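\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\title{Classification of infinitesimal independences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify the associative universal products of functionals with values in $\C[t]/(t^{m+1})$ under which mixed moments of length two factorize. Neither positivity, nor symmetry, nor the Leibniz rule for longer moments is assumed. For $m=1$ there are exactly nine such products. For every $m\geq 2$ there are exactly ten, up to a change of the parameter $t$. Five of them are the derivatives of Muraki's independences. We also show that conditional freeness has no nontrivial deformation with these properties whose moment formulas are multilinear over $\C[t]/(t^{m+1})$. For traces on algebras with a transpose, the deformations of freeness given by universal moment formulas, with the same factorization, are described by one parameter $\kappa$ subject to $\kappa^2=0$. Hence, in this framework, real infinitesimal freeness has no extension to the second order, and no second order deformation of freeness gives the finite free convolution.
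\end{abstract}
\maketitle

\section{Introduction}

Voiculescu's freeness \cite{V} belongs to a very short list. By the work of Speicher \cite{Sp}, Ben Ghorbal and Sch\"urmann \cite{BGS} and Muraki \cite{Mu}, an associative and universal rule for mixed moments, with $\varphi(ab)=\varphi(ba)=\varphi(a)\varphi(b)$ for independent $a,b$, must be tensor, free, Boolean, monotone or anti-monotone independence.

Infinitesimal probability \cite{BGN,BSh,FN} adds a second functional $\varphi'$, which in random matrix models records the correction of order $1/N$ \cite{Sh}. Its basic notion is infinitesimal freeness. If $a_1\in\A_{i_1},\ldots,a_n\in\A_{i_n}$ are centered and $i_1\neq\cdots\neq i_n$, it prescribes
\begin{equation}\label{pyr}
\varphi'(a_1\cdots a_n)=\varphi(a_1a_n)\cdots\varphi(a_{k-1}a_{k+1})\varphi'(a_k)
\end{equation}
for $n=2k-1$, and zero for even $n$. Lenczewski \cite{L} showed that this is the contribution of the pyramid path to the derivative of the Motzkin decomposition of the free product. He obtained Leibniz-type rules for Boolean independence and for conditional freeness in the same way. Higher derivatives were studied by F\'evrier \cite{F} and Hasebe \cite{H2}.

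All these rules come from differentiating a known independence. Random matrices have also produced rules of a different kind, such as the cyclic independences \cite{CHS,AHL,CG} and the real infinitesimal freeness of C\'ebron and Mingo \cite{CM}. This raises the question of which infinitesimal independences exist, and to what extent associativity forces the Leibniz rule.

We answer it under Muraki's axioms, in every order. A functional and its first $m$ derivatives are collected in one linear map
\begin{equation}\label{jet}
\Phi=\varphi+t\varphi'+\cdots+\frac{t^m}{m!}\varphi^{(m)}
\end{equation}
with values in $R_m=\C[t]/(t^{m+1})$. We consider associative universal products of such maps which satisfy $\Phi(ab)=\Phi(ba)=\Phi(a)\Phi(b)$. Thus the Leibniz rule is imposed on moments of length two only. A priori, each derivative of a longer moment may depend on all the marginal data.

For $m=1$ there are exactly nine products (Theorem \ref{main}). The tensor and Boolean products have one extension each, the monotone and anti-monotone products have two each, and the free product has three. The three extensions of freeness are all supported by pyramids:
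\begin{equation}\label{three}
\varphi'(a_1\cdots a_n)=B(a_1,a_n)\cdots B(a_{k-1},a_{k+1})\varphi'(a_k),
\end{equation}
where $B(a,b)$ is $\varphi(ab)$, $\varphi(ba)$ or $0$. For $m\geq2$ there are exactly ten products, up to a change of the parameter $t$. The tenth extends freeness, but it depends on the order of the algebras, and this dependence is visible only in the highest derivative.

The method has two further applications. First, if the coefficients of the moment formulas of conditional freeness are allowed to depend on $t$, the axioms force them to be constant (Theorem \ref{cfree}). This characterizes the infinitesimal conditional freeness of \cite{L}. Secondly, for traces on algebras with a transpose, we find all deformations of the free product which satisfy the axioms and are given by universal moment formulas (Theorem \ref{real}). Each is determined by the element $\kappa\in R_m$ in the identity
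\[
\Phi(aba'b')=\kappa\,\Phi(aa'^{\top})\Phi(bb'^{\top})
\]
for centered variables, and it exists if and only if $\kappa^2=0$. So real infinitesimal freeness, for which $\kappa=t$, spans the first order deformations, and it is obstructed at the second order. The same obstruction applies to the finite free convolution of Marcus, Spielman and Srivastava \cite{MSS}.

The classification of universal products of several functionals was stated as an open problem by Manzel and Sch\"urmann \cite{MS}. Examples and related classification results can be found in \cite{BLS,H3,GV}. We use two results from this theory: the existence of universal moment formulas \cite{MS} and Muraki's theorem. The reduction to coefficients with two blocks follows an idea of \cite{Sp,Mu}. Positivity would guarantee that letters appear in marginal moments in their original order \cite{MS}. In our setting they need not, as \eqref{three} shows, and most of the work consists in controlling the terms in which the order changes.

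Section 2 contains the axioms and a reduction lemma. In Section 3 we construct the cyclic products. Moments of length three and four are determined in Sections 4 and 5, and longer moments in Section 6. The main results are proved in Section 7 (classification), Section 8 (conditional freeness) and Section 9 (algebras with a transpose).

\section{Products of infinitesimal functionals}

Let $R$ be a finite-dimensional commutative unital algebra over $\C$. An {\it $R$-space} is a pair $(\A,\Phi)$, where $\A$ is a complex algebra, not necessarily unital, and $\Phi:\A\to R$ is $\C$-linear. We write $*$ and $\star$ for free products without and with identification of units, respectively.

\begin{Definition}
{\rm An {\it $R$-product} assigns to any $R$-spaces $(\A_1,\Phi_1)$ and $(\A_2,\Phi_2)$ a linear map $\Phi_1\odot\Phi_2:\A_1*\A_2\to R$ in such a way that
\begin{enumerate}
\item[(P1)] $\Phi_1\odot\Phi_2$ extends $\Phi_1$ and $\Phi_2$,
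\item[(P2)] $(\Phi_1\circ h_1)\odot(\Phi_2\circ h_2)=(\Phi_1\odot\Phi_2)\circ(h_1*h_2)$ for all homomorphisms $h_i:\B_i\to\A_i$,
\item[(P3)] $(\Phi_1\odot\Phi_2)\odot\Phi_3=\Phi_1\odot(\Phi_2\odot\Phi_3)$,
\item[(P4)] $(\Phi_1\odot\Phi_2)(ab)=(\Phi_1\odot\Phi_2)(ba)=\Phi_1(a)\Phi_2(b)$ for $a\in\A_1$, $b\in\A_2$.
\end{enumerate}
An {\it infinitesimal independence of order $m\geq1$} is an $R_m$-product.}
\end{Definition}

We put $\m=tR_m$ and denote the constant term of $y\in R_m$ by $y_0$. An automorphism $g$ of $R_m$ turns $\odot$ into the product $g(g^{-1}\Phi_1\odot g^{-1}\Phi_2)$. We call this a {\it change of parameter}.

\begin{Example}\label{eight}
{\rm The moment formulas of the tensor, free, Boolean, monotone and anti-monotone products are polynomials with integer coefficients, and their associativity is a family of polynomial identities. Hence they define $R_m$-products, which we call the five {\it Leibniz products}.

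The same applies to the c-free product \cite{BLS} and to the c-monotone and c-anti-monotone products \cite{H1,H3} of pairs $(\varphi,\psi)$. These are associative, and for $\varphi=\psi$ both components are free, monotone or anti-monotone products, respectively. Apply them to the pairs $(\Phi_i,\psi_i)$, where $\psi_i$ is the constant term of $\Phi_i$. The second component of the result is again the constant term of the first. Thus the first components define three more $R_m$-products, the {\it conditional products}.}
\end{Example}

By (P3), a finite ordered family of $R$-spaces has a product, which we denote by $\Phi$. Its restriction to a subfamily is the product of that subfamily. A {\it word} is a product of {\it letters} $a_k\in\A_{i_k}$, and $i_k$ is the {\it label} of $a_k$. If the labels are split into an initial and a final interval, any moment can be computed as a moment for two algebras, with neighboring letters from the same interval merged into one letter. We call this {\it grouping}. For three algebras, the one with the middle label can be grouped with either of the other two.

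We need the following two results. The first is the coefficient formula for $d$-tuples of functionals, with $d=\dim R$.

\begin{Theorem}\cite[Section 4]{MS}\label{formula}
For an $R$-product and a sequence of labels $i_1\neq\cdots\neq i_n$ from $\{1,2\}$, there are $\C$-multilinear maps $c_\pi:R^{\pi}\to R$ such that, for all $R$-spaces and all $a_k\in\A_{i_k}$,
\begin{equation}\label{univ}
\Phi(a_1\cdots a_n)=\sum_{\pi}c_\pi\big((\Phi(a_V))_{V\in\pi}\big).
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\ldots,n\}$ into blocks of constant label, each block carrying an arbitrary linear order, and $a_V$ is the product of the letters of $V$ in that order.
\end{Theorem}

\begin{Theorem}\cite{Mu}\label{muraki}
The only $\C$-products are the tensor, free, Boolean, monotone and anti-monotone products.
\end{Theorem}

On free algebras the moments $\Phi(a_V)$ can be prescribed independently, so the maps $c_\pi$ are unique.

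\begin{Definition}
{\rm Consider an alternating word with letters $a_1,\ldots,a_p$ of one label and $b_1,\ldots,b_q$ of another. Its {\it leading part} $\Lambda({\bf x},{\bf y})$ is the sum of the terms of \eqref{univ} with two blocks. It is bilinear in the vectors ${\bf x}=(\Phi(a_\sigma))_\sigma$ and ${\bf y}=(\Phi(b_\rho))_\rho$, indexed by the orderings of the letters. A tuple $(a_1,\ldots,a_p)$ is {\it pure} if $\Phi$ vanishes on every product of fewer than $p$ distinct entries.}
\end{Definition}

If both tuples are pure, the moment equals its leading part. We will often use the following consequence of \eqref{univ}, obtained by induction on the number of algebras: {\it the moment of a word vanishes if its letters of some label form a nonempty proper part of a pure tuple}.

\begin{Lemma}\label{reduce}
Suppose that two $R$-products agree on all words with fewer than $n$ letters and have the same leading parts of length $n$. Then they agree on all words with $n$ letters.
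\end{Lemma}
{\it Proof.}
Suppose first that at least three labels occur in the word. Take a letter whose label is neither the smallest nor the largest, and one of its neighbors. Their labels lie in a proper initial or final interval. The corresponding grouping gives a shorter word, and its marginal moments involve fewer than $n$ letters. Hence the two products agree on it.

For two labels, let $d_\pi$ be the difference of the two maps $c_\pi$. Suppose that $d_\pi\neq0$, where $\pi$ has as few blocks as possible. It has at least three. For each $V\in\pi$ take the free algebra on the letters of $V$, with a functional equal to an arbitrary $x_V\in R$ on $a_V$ and to zero on all other monomials. Give these algebras distinct labels, putting the blocks of label $1$ first. By the first part, both products give the same moment.

Now group the algebras according to the original labels. The marginal moments are the same for both products, and by purity they vanish unless they are taken over unions of blocks of $\pi$. By minimality, the difference of the two moments is $d_\pi((x_V)_V)$. Thus $d_\pi=0$, a contradiction.
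\hfill$\blacksquare$\\

\section{Cyclic products}

The remaining infinitesimal independences are modeled on the cyclic c-free product of C\'ebron and Gilliers \cite{CG}. In contrast to \cite{CG}, no functional is tracial here, and the product may depend on the order of the labels.

Fix linear functionals $\lambda^+,\lambda^-:\m\to\C$ such that
\begin{equation}\label{lambda}
\lambda^+(t^m)=\lambda^-(t^m)=1\quad{\rm and}\quad\lambda^+=\lambda^-\ \ {\rm on}\ \m^2.
\end{equation}
We write $\beta(a,a')=\Phi(aa')-\Phi(a)\Phi(a')$ for the second Boolean cumulant. Let $(\A_i,\Phi_i)$ be an ordered family of unital $R_m$-spaces with $\Phi_i(1)=1$. In this section, a {\it reduced word} is an alternating product of letters with $\Phi_i(a)\in\m$. The algebra $\star_i\A_i$ is the direct sum of $\C1$ and the alternating tensor products of the spaces of such letters.

\begin{Definition}
{\rm The {\it cyclic product} associated with $\lambda^\pm$ is the linear map $\Phi$ on $\star_i\A_i$ which extends all $\Phi_i$ and is given on reduced words with $n\geq2$ by
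\begin{equation}\label{cyc}
\Phi(a_1\cdots a_n)=\Phi(a_1)\cdots\Phi(a_n)+\delta_{i_1,i_n}\,t^m\lambda^{s}\big(\Phi(a_2\cdots a_{n-1})\beta(a_n,a_1)\big),
\end{equation}
where $s$ is the sign of $i_2-i_1$. For arbitrary $R_m$-spaces we adjoin units, apply this definition and restrict to $*_i\A_i$.}
\end{Definition}

\begin{Proposition}\label{cyclic}
Every cyclic product is an $R_m$-product.
\end{Proposition}
{\it Proof.}
Only (P3) is not immediate. For a reduced word $x$, let $\Pi(x)$ be the product of the moments of its letters, with $\Pi=1$ on the empty word. Write $\Phi(x)=\Pi(x)+t^m\vartheta(x)$, where $\vartheta(x)\in\C$. We use $t^m\m=0$ throughout.

Split the labels into two intervals, which generate algebras $\B_1$ and $\B_2$. It suffices to show that $\Phi$ satisfies \eqref{cyc} for this pair. The elements of $\B_k$ with moment in $\m$ are spanned by nonempty reduced words. So consider $x_1\cdots x_n$, where $n\geq2$ and the $x_l$ are reduced words taken alternately from $\B_1$ and $\B_2$. The product $\Phi(x_1)\cdots\Phi(x_n)$ equals $\Pi(x_1\cdots x_n)$, which settles the case of even $n$. For odd $n$ we have to show that
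\begin{equation}\label{claim}
\vartheta(xyx')=\lambda^s\Big(\Phi(y)\big(\Phi(x'x)-\Pi(x)\Pi(x')\big)\Big).
\end{equation}
Here $x,x'$ are reduced words from one group, $y$ is a reduced word which begins and ends in the other group, and $s$ is the sign of the latter group relative to the former.

If exactly one of $x,x'$ is empty, both sides of \eqref{claim} vanish. Otherwise, write $x=az$ and $x'=z'a'$, and use induction on the length. If $a,a'$ have different labels, then $x'x$ is reduced and both sides vanish again. Assume that the labels agree, and put $\beta=\beta(a',a)$. If $z,z'$ are both empty, \eqref{claim} is the definition. If not, $\Pi(zyz')\in\m^2$, so \eqref{lambda} and \eqref{cyc} give
\[
\vartheta(xyx')=\lambda^s\big(\beta\,\Pi(zyz')\big)+\beta_0\,\vartheta(zyz').
\]
On the other hand, $x'x=z'(a'a-\beta_0)z+\beta_0z'z$, and the first summand is reduced. Hence, modulo $t^m$,
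\[
\Phi(x'x)-\Pi(x)\Pi(x')\equiv\beta\,\Pi(z)\Pi(z')+\beta_0\big(\Phi(z'z)-\Pi(z)\Pi(z')\big).
\]
Multiply this by $\Phi(y)\in\m$ and apply $\lambda^s$. The inductive hypothesis for $z,z'$ gives \eqref{claim}.
\hfill$\blacksquare$\\

\begin{Example}
{\rm For $m=1$ there is one cyclic product, namely \eqref{three} with $B(a,b)=\varphi(ba)$. For an idempotent $j$ with $\varphi(j)=0$ and $\varphi'(j)=1$, it gives $\varphi'(aja')=\varphi(a'a)$. This is the value of ${\rm Tr}(aja')$ when $\varphi$ is a vector state and $j$ is the projection onto its vector. The Leibniz rule gives $\varphi(aa')$ instead.

For $m=2$ and $\varphi$-centered letters, \eqref{cyc} gives $\varphi'(aba')=0$ and
\[
\varphi''(aba')=\varphi(a'a)\varphi''(b)+2\varphi'(a'a)\varphi'(b)+2\lambda^s(t)\varphi(a'a)\varphi'(b).
\]
If $\lambda^+(t)\neq\lambda^-(t)$, the last term detects the order of the labels.}
\end{Example}

\section{Moments of length three}

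Fix an $R$-product. In this section and the next, $a,a'$ belong to one algebra, $b,b'$ to a second, and $c,c'$ to a third. We say that $b$ has {\it sign} $s=+$ if its label is larger than that of $a$, and $s=-$ otherwise. The sign of $c$ is defined in the same way. An element of $R$ also stands for the operator of multiplication by it.

There are $\C$-linear operators $T^s_y,U^s_y$ on $R$, linear in $y\in R$, such that
\begin{equation}\label{len3}
\Phi(aba')=\Phi(a)\,y\,\Phi(a')+T^s_y\beta(a,a')+U^s_y\beta(a',a),\qquad y=\Phi(b).
\end{equation}
Indeed, let $T^s$ and $U^s$ be the two components of the leading part. The remaining coefficient in \eqref{univ} is found by taking $a,a'$ from two algebras with consecutive labels. Then both cumulants vanish, and the moment factorizes by (P3) and (P4).

\begin{Lemma}\label{eqs}
For all signs $s,s'$ and all $x,y,r\in R$, it holds that
\begin{align}
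rT^s_y&=T^s_yr+U^s_yU^{s'}_r,&rU^s_y&=U^s_yT^{s'}_r,\label{E1}\\
T^s_{yr}&=T^s_rT^s_y,&U^s_{yr}&=T^s_rU^s_y+U^s_ry,\label{E2}
\end{align}
\begin{equation}\label{E3}
T^{-s}_rU^s_y+U^{-s}_ry=T^s_yU^{-s}_r+U^s_yr.
\end{equation}
If $s'=s$, then also
\begin{equation}\label{E4}
T^s_{T^{s'}_rx}=T^{s'}_rT^s_x,\qquad T^s_j=0,\qquad U^s_j=j,\qquad{\rm where}\ j=U^{s'}_rx.
\end{equation}
If the leading parts of length five vanish, \eqref{E4} holds for $s'=-s$ as well.
\end{Lemma}
{\it Proof.}
Let $\Phi(a)=\Phi(a')=0$, $u_1=\Phi(aa')$, $u_2=\Phi(a'a)$, $\Phi(b)=y$ and $\Phi(c)=r$. Let $b$ and $c$ have signs $s$ and $s'$.

In the word $aba'c$, grouping $a$ with $b$ and grouping $a$ with $c$ give, respectively,
\[
r(T^s_yu_1+U^s_yu_2)\quad{\rm and}\quad T^s_y(ru_1)+U^s_y(T^{s'}_ru_2+U^{s'}_ru_1).
\]
If $s'=-s$, both groupings are allowed. If $s'=s$, they correspond to the two orders of the labels of $b$ and $c$. These orders give the same moment, as we see by grouping $b$ with $c$ and using (P4). This proves \eqref{E1}.

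In the word $abca'$, grouping $a$ with $b$ gives
\[
T^{s'}_r(T^s_yu_1+U^s_yu_2)+U^{s'}_r(yu_2).
\]
If $b$ has the middle label, this equals $T^s_{yr}u_1+U^s_{yr}u_2$, which is \eqref{E2}. If $a$ has the middle label, grouping $a$ with $c$ gives the same expression with $(s,y)$ and $(s',r)$ interchanged. This yields \eqref{E3}.

Finally, consider the pyramid $abcb'a'$, where now $\Phi(b)=\Phi(b')=0$, $w_1=\Phi(bb')$ and $w_2=\Phi(b'b)$. If $b$ has the middle label, the two groupings give, with $s'=s$ and $z=T^{s'}_rw_1+U^{s'}_rw_2$,
\begin{equation}\label{five}
T^s_zu_1+U^s_zu_2=T^{s'}_r(T^s_{w_1}u_1+U^s_{w_1}u_2)+U^{s'}_r(T^{-s}_{u_2}w_2+U^{-s}_{u_2}w_1).
\end{equation}
Comparing the terms in $(u_1,w_1)$, $(u_1,w_2)$ and $(u_2,w_2)$, and using \eqref{E1} for the last of them, we get \eqref{E4}.

For $s'=-s$, the left side of \eqref{five} is the moment when $c$ has the middle label, and the right side is the moment when $a$ has it. In both cases we may group $a$ with $c$. The marginal moments of $(a,c,a')$ of length at most two are the same in the two cases. Those of length three enter only through the leading part, since $\Phi(b)=0$. So \eqref{five} holds if that leading part vanishes.
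\hfill$\blacksquare$\\

\begin{Proposition}\label{types}
Let $R=R_m$. Each sign $s$ is of one of the following types:
\begin{enumerate}
\item null: $T^s=0$ and $U^s=0$,
\item Leibniz: $T^s_y=y$ and $U^s=0$,
\item conditional: $T^s_y=y_0$ and $U^s=0$,
\item cyclic: $T^s_y=y_0$ and $U^s_yx=t^m\lambda^s((y-y_0)x)$, where $\lambda^s:\m\to\C$ is linear and $\lambda^s(t^m)=1$.
\end{enumerate}
If one sign is cyclic, the other is not null. If both are cyclic, then \eqref{lambda} holds.
\end{Proposition}
{\it Proof.}
Write $T=T^s$ and $U=U^s$. If $U=0$, then $T_y$ is multiplication by some $l(y)\in R$, by \eqref{E1}. By \eqref{E2}, the map $l$ is multiplicative, so it is zero or unital. In the second case \eqref{E4} gives $l\circ l=l$. If $l(t)\notin\m^2$, then $l$ is invertible and hence $l=\id$. Otherwise $l$ is nilpotent on $\m$, and hence vanishes there. These are the first three types.

Let $U\neq0$, and let $J$ be the span of all $U_yx$. By \eqref{E1} it is an ideal, say $J=t^kR$ with $k\leq m$. By \eqref{E4},
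\begin{equation}\label{onJ}
T_j=0\quad{\rm and}\quad U_j=j\qquad{\rm for}\ j\in J.
\end{equation}
Inserting this in \eqref{E1}, we obtain $jT_yx=T_y(jx)+U_y(jx)$ and $jT_yx=yjx$. Thus $T_y=y-U_y$ on $J$, and another application of \eqref{E1} gives
\begin{equation}\label{jordan}
yU_y=U_y(y-U_y)\quad{\rm on}\ J.
\end{equation}

For $y=1$ this says that $U_1^2=0$ on $J$. So the idempotent $T_1$ is invertible on $J$, and therefore it is the identity there. In particular, $T_1\neq0$ and $k\geq1$. By \eqref{E2} we have $T_1U_1=0$, whence $U_1=0$. Now \eqref{E1} shows that $T_1$ is multiplication by a nonzero idempotent, so $T_1=\id$.

Let $D$ be the restriction of $U_t$ to $J$. By \eqref{jordan}, its range is an ideal. If $D$ were invertible, \eqref{jordan} would give $tD^{-1}-D^{-1}t=\id$ on $J$, which is impossible since a commutator has trace zero. Hence $D(J)\subseteq tJ$ and $T_t(J)\subseteq tJ$.

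Let $\zeta(x)$ be the coefficient of $t^k$ in $U_tx$. By \eqref{E2} with $r=t$,
\begin{equation}\label{zeta}
U_{ty}x\equiv\zeta(yx)\,t^k\pmod{tJ}.
\end{equation}
Together with \eqref{onJ}, this gives $\zeta(t^{k-1})=1$ and $\zeta(J)=0$. By \eqref{E1}, $U_{ty}T_t1\in tJ$, so $\zeta(y\,T_t1)=0$ for all $y$. Every element outside $J$ divides $t^{k-1}$, and therefore $T_t1\in J$. Now \eqref{E4} and \eqref{onJ} give
\[
T_t=T_tT_1=T_{T_t1}=0.
\]
Thus $T_y=y_0$. Then $tU_y=U_yT_t=0$, so $k=m$. Formula \eqref{zeta} gives the fourth type, with $\lambda^s(ty)=\zeta(y)$.

If $s$ is cyclic, the identity $U^s_y=U^s_yT^{-s}_1$ shows that $-s$ is not null. If both signs are cyclic, \eqref{E3} with $y,r\in\m$ gives $\lambda^+(yr)=\lambda^-(yr)$.
\hfill$\blacksquare$\\

\section{Moments of length four}

To a pure pair $(a,a')$ we assign the vector $u=(\Phi(aa'),\Phi(a'a))\in R^2$. Pure pairs $(b,b')$ and $(c,c')$ get vectors $w$ and $v$ in the same way, and we put $\bar w=(w_2,w_1)$. The leading part of length four is denoted by
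\[
Q^s(u,w)=\Phi(aba'b'),
\]
where $s$ is the sign of $b$. Passing to opposite algebras turns an $R$-product into its {\it mirror image}. This has the same $T^\pm$ and $U^\pm$, while $Q^s(u,w)$ is replaced by $Q^{-s}(w,u)$. Define
\begin{align*}
I^s_ru&=(T^s_ru_1+U^s_ru_2,\ ru_2),\\
O^s_ru&=(ru_1,\ T^s_ru_2+U^s_ru_1),\\
u\circ_s v&=(T^s_{v_1}u_1+U^s_{v_1}u_2,\ T^{-s}_{u_2}v_2+U^{-s}_{u_2}v_1).
\end{align*}

\begin{Lemma}
For every $R$-product, it holds that
\begin{gather}
Q^s(u,O^{-s}_rw)=Q^s(I^s_ru,w)=Q^s(u,I^{-s}_rw)=Q^s(O^s_ru,w),\label{gap}\\
rQ^s(u,w)=Q^s(O^{-s}_ru,w),\label{end}\\
Q^s(u\circ_s v,w)=Q^s\big(u,(Q^s(v,w),Q^{-s}(\bar w,v))\big).\label{six}
\end{gather}
\end{Lemma}
{\it Proof.}
Let $c$ have sign $s$ and moment $r$. By \eqref{len3}, the pairs $(ac,a')$ and $(a,ca')$ are pure with vector $I^s_ru$, whereas $(ca,a')$ and $(a,a'c)$ are pure with vector $O^s_ru$. If $c$ has the middle label, the two groupings of the words $acba'b'$, $abca'b'$ and $aba'cb'$ give \eqref{gap}. The word $caba'b'$, where $a$ has the middle label, gives \eqref{end}. For \eqref{six}, let $(c,c')$ be pure with the middle label, and compare the groupings $(ac)b(c'a')b'$ and $a(cbc')a'b'$.
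\hfill$\blacksquare$\\

If $T^\pm_1=\id$, then $U_1^\pm=0$ by \eqref{E2}, and for all $x,x'\in R$,
\begin{equation}\label{circ}
(x,0)\circ_s(1,0)=(x,0),\quad(0,1)\circ_s(0,x)=(0,x),\quad(x,0)\circ_s(0,x')=0.
\end{equation}

\begin{Proposition}\label{four}
Let $R=R_m$. Then either $Q^\pm=0$, or both signs are of Leibniz type and $Q^\pm(u,w)=u_1w_1$.
\end{Proposition}
{\it Proof.}
{\it Case 1: one sign is null.} For this sign, $I_1$ and $O_1$ are the two coordinate projections. Then \eqref{gap} equates a linear function of the first coordinate with a linear function of the second. Both vanish, so $Q^\pm=0$.

{\it Case 2: both signs are of Leibniz type.} By \eqref{len3} and (P4), inserting in a word a letter $c$ with a new smallest or largest label multiplies the moment by $r=\Phi(c)$. In a word with two labels, replace one letter $a$ by $ac$, where the label of $c$ is extreme and next to that of $a$. This multiplies by $r$ both the moment and all marginal moments containing $a$. It follows that the maps $c_\pi$ are $R$-multilinear. Hence reduction modulo $t$ gives a $\C$-product, which by Theorem \ref{muraki} is tensor or free.

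Write $Q^s(u,w)=\sum q_{ij}u_iw_j$ and $Q^{-s}(u,w)=\sum p_{ij}u_iw_j$. Then \eqref{six} reads
\[
\delta_{ik}\,q_{ij}=q_{i1}q_{kj}+q_{i2}\,p_{3-j,k},
\]
and the same holds with $p$ and $q$ interchanged. In the free case, the ideal generated by all $q_{ij},p_{ij}$ lies in $\m$ and equals its square, so it is zero. In the tensor case, $q_{11}\equiv p_{11}\equiv1$ modulo $t$. Taking $(i,k,j)=(1,1,2)$, we get $q_{12}=0$. Then $(1,1,1)$ gives $q_{11}=1$, and $(1,2,j)$ gives $q_{2j}=0$.

{\it Case 3: no sign is null, and some sign is conditional or cyclic.} Let $r\in\m$. For that sign, $I_ru$ depends only on $u_2$ and $O_ru$ only on $u_1$. Therefore, for either $s$,
\begin{equation}\label{zero}
\mbox{all four terms of \eqref{gap} vanish when }r\in\m.
\end{equation}

We claim that $Q^s(u,w)=0$ for $u\in\m\oplus\m$. If $U^s=0$, this follows at once from \eqref{zero}. Let $s$ be cyclic. By \eqref{zero}, $Q^s(\cdot,w)$ vanishes on $(t^m\lambda^s(z),z)$ and on $(z,t^m\lambda^s(z))$ for all $z\in\m$. It remains to prove the vanishing of
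\[
h:=Q^s((t^m,0),w)=-Q^s((0,t^m),w).
\]
Put $\lambda^{-s}=0$ if $-s$ is not cyclic. Equation \eqref{six} with $u=(t^m\lambda^s(z),z)$ and $v=(1,0)$ gives $(\lambda^s(z)-\lambda^{-s}(z))h=0$. So we may assume that both signs are cyclic and $\lambda^+=\lambda^-$.

In that case $Q^\pm$ take values in $\C t^m$, by \eqref{end} and \eqref{zero}. Moreover, $Q^s(u,(t^m,t^m))=0$ by \eqref{zero}. Hence, for fixed $w$, the right side of \eqref{six} is $d(v)K(u)$, where $d(v)\in\C$ and $K(u)=Q^s(u,(t^m,0))$. By \eqref{circ},
\[
d(1,0)K(t^m,0)=h,\quad d(0,t^m)K(0,1)=-h,\quad d(0,t^m)K(t^m,0)=0.
\]
This forces $h=0$ and proves the claim.

Applied to the mirror image, the claim shows that $Q^s(u,w)=0$ also for $w\in\m\oplus\m$. By \eqref{end} and the claim, $tQ^\pm=0$, so $Q^\pm$ take values in $\m$. Thus the right side of \eqref{six} vanishes, and $Q^s=0$ by \eqref{circ}.
\hfill$\blacksquare$\\

\section{Moments of arbitrary length}

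In this section $R$ is arbitrary. We show that, in the cases found above, moments of length at most four determine the product.

Consider an alternating word of length $n=p+q\geq5$ with letters $a_1,\ldots,a_p$ and $b_1,\ldots,b_q$, numbered from left to right, where $p\geq3$. Let $s$ be the sign of the $b_k$. Take $c,c'$ from a third algebra with the middle label, and fix $i\neq j$. We make the following {\it substitution}: the letter $a_i$ is replaced by $c$, and $a_j$ by $a_jc'$. This is allowed if $a_j$ is not the last letter of the word. In the mirror version, $a_j$ is replaced by $c'a_j$ and must not be the first letter.

Assume that the tuples $(a_k)_{k\neq i}$, $(b_k)$ and $(c,c')$ are pure. The new word can be grouped in two ways.
\begin{enumerate}
\item[(G1)] Group $c$ with the $a_k$. The substituted $p$-tuple is pure, so the moment is $\Lambda({\bf x},{\bf y})$. The entries of ${\bf x}$ are moments of words with $p+1<n$ letters.
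\item[(G2)] Group $c$ with the $b_k$. The word now has $n-1$ or $n-2$ letters. Each merged letter contains some $b_k$, so both tuples are pure. The new marginal moments involve at most $q+2<n$ letters.
\end{enumerate}
We always let $\Phi(a_\tau)=x$ for one ordering $\tau$ of the indices different from $i$, and let the moments of the other orderings vanish. The vector with entry $x$ at $\sigma$ and zeros elsewhere is denoted by $xe_\sigma$.

\begin{Proposition}\label{vanish}
Suppose that $Q^\pm=0$, and that $U^\pm=0$ or $T_1^\pm=\id$. Then all leading parts of length at least four vanish. Consequently, two such $R$-products with the same $T^\pm$ and $U^\pm$ coincide.
\end{Proposition}
{\it Proof.}
Let $n\geq5$, and assume the first assertion for smaller lengths. Then (G2) gives zero, except possibly for $n=5$ and $i=2$. In that case the word is $a_1za_3$, with $z=c'b_1cb_2$ or $z=b_1cb_2c'$. Since $\Phi(z)=0$, it also gives zero. Thus $\Lambda({\bf x},\cdot)=0$ for every vector ${\bf x}$ obtained by a substitution.

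Let us compute ${\bf x}$ when $\Phi(c'c)=1$ and $\Phi(cc')=0$. Each ordering of the substituted tuple gives a word in $c,c'$ and at most three products of the $a_k$, and these products form a pure tuple. By induction, the moment vanishes unless this word has length at most three. That happens only if $i$ comes directly after $j$, or if $i$ is first and $j$ is last. Let $\sigma$ be obtained from $\tau$ by inserting $i$ directly after $j$. Since $U_1^\pm=0$, formula \eqref{len3} and (P4) give
\begin{equation}\label{vec}
{\bf x}=\begin{cases}
xe_\sigma+(U^{-s}_x1)\,e_{(i,\tau)}&\mbox{if $j$ is last in $\tau$},\\
(T^s_1x)\,e_\sigma&\mbox{otherwise}.
\end{cases}
\end{equation}

Call an ordering $\sigma=(\sigma_1,\ldots,\sigma_p)$ {\it negligible} if $\Lambda(xe_\sigma,\cdot)=0$ for all $x$. If $U^\pm=0$, the first line of \eqref{vec} shows that $\sigma$ is negligible unless $a_{\sigma_{p-1}}$ is the last letter of the word. If $T_1^\pm=\id$, the second line shows that $\sigma$ is negligible unless $a_{\sigma_1}$ is the last letter. For $n\geq6$ we can name the letters so that the last one is $b_q$ and $p\geq3$. Hence $\Lambda=0$.

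For $n=5$ the word is $a_1b_1a_2b_2a_3$, and we use the mirror version too. If $U^\pm=0$, then $\sigma$ is negligible when $\sigma_2\neq3$ or $\sigma_2\neq1$, that is, always. If $T_1^\pm=\id$, then $\sigma$ is negligible when $\sigma_1\neq3$ or $\sigma_3\neq1$. The remaining ordering $(3,2,1)$ is covered by the first line of \eqref{vec}, because $(1,3,2)$ is negligible.

The last assertion follows from Lemma \ref{reduce}.
\hfill$\blacksquare$\\

\begin{Proposition}\label{tensor}
If $T^\pm_y=y$, $U^\pm=0$ and $Q^\pm(u,w)=u_1w_1$, then the product is the tensor product.
\end{Proposition}
{\it Proof.}
By Lemma \ref{reduce}, it agrees with the tensor product on words with at most four letters. Suppose that they agree on words with fewer than $n\geq5$ letters, and let $\Delta$ be the difference of their leading parts of length $n$. By (G1) and (G2), $\Delta({\bf x},\cdot)=0$ for every substitution, and ${\bf x}$ can be computed in the tensor product.

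Every $j$ admits at least one of the two versions of the substitution, and they give the same ${\bf x}$. Let $(\Phi(c'c),\Phi(cc'))$ be $(1,0)$ or $(0,1)$. Then ${\bf x}$ is the sum of $xe_\sigma$ over all insertions of $i$ in $\tau$ somewhere after $j$, or somewhere before $j$, respectively. Each single $xe_\sigma$ is such a sum or a difference of two of them. Hence $\Delta=0$, and Lemma \ref{reduce} completes the induction.
\hfill$\blacksquare$\\

\section{Classification}

\begin{Theorem}\label{main}
Let $m\geq1$. The infinitesimal independences of order $m$ are the five Leibniz products, the three conditional products, and the cyclic products associated with the pairs $\lambda^\pm$ satisfying \eqref{lambda}. In particular:
\begin{enumerate}
\item for $m=1$ there are exactly nine of them,
\item for $m\geq2$ there are exactly ten, up to a change of parameter.
\end{enumerate}
\end{Theorem}
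{\it Proof.}
These are $R_m$-products by Example \ref{eight} and Proposition \ref{cyclic}. Their types are read off from the moments of length three:
\[
\begin{array}{l|l|l}
\mbox{product}&\mbox{sign }+&\mbox{sign }-\\ \hline
\mbox{tensor, free}&\mbox{Leibniz}&\mbox{Leibniz}\\
\mbox{Boolean}&\mbox{null}&\mbox{null}\\
\mbox{monotone}&\mbox{Leibniz}&\mbox{null}\\
\mbox{anti-monotone}&\mbox{null}&\mbox{Leibniz}\\
\mbox{c-free}&\mbox{conditional}&\mbox{conditional}\\
\mbox{c-monotone}&\mbox{conditional}&\mbox{null}\\
\mbox{c-anti-monotone}&\mbox{null}&\mbox{conditional}\\
\mbox{cyclic}&\mbox{cyclic, with }\lambda^+&\mbox{cyclic, with }\lambda^-
\end{array}
\]
In particular, they are pairwise different.

Consider an arbitrary $R_m$-product. By Propositions \ref{four} and \ref{tensor}, it is the tensor product or it has $Q^\pm=0$. In the second case, Proposition \ref{types} shows that Proposition \ref{vanish} applies. So the product is determined by $T^\pm$ and $U^\pm$, and \eqref{E4} holds for all signs $s,s'$.

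If one sign is null, the other is not cyclic, and all such pairs of types occur in the table. Suppose that neither is null. If $s'$ is cyclic, then $U^s_{t^m}=t^m$ by \eqref{E4}. So both signs are cyclic, and \eqref{lambda} holds. If $s'$ were of Leibniz type and $s$ conditional, the first identity of \eqref{E4} with $x=1$ would give $r_0=r$ for all $r$, which is false. Hence the product occurs in the table.

For $m=1$, condition \eqref{lambda} has one solution, which proves (1). Let $m\geq2$. Changes of parameter fix the eight non-cyclic products. In terms of a new parameter $f=f_1t+\cdots+f_mt^m$, where $f_1\neq0$, a cyclic product is described by the functionals $f_1^{-m}\lambda^\pm$. For $1\leq k<m$,
\[
\lambda^+(f^k)=kf_1^{k-1}f_{m-k+1}+\mbox{a polynomial in }f_1,\ldots,f_{m-k}.
\]
So for any $f_1$ we can choose $f_2,\ldots,f_m$ to make all these numbers zero. The only remaining constant is then
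\[
f_1^{-m}\lambda^-(f)=f_1^{1-m}\big(\lambda^-(t)-\lambda^+(t)\big),
\]
and it can be made equal to $0$ or $1$. The two resulting products are inequivalent, since only the first is symmetric in the labels. This proves (2).
\hfill$\blacksquare$\\

Infinitesimal probability spaces are usually unital, with $\Phi(1)=1$. A {\it unital product} is a rule defined on such spaces, with $\A_1\star\A_2$ in place of $\A_1*\A_2$, which satisfies (P1)--(P4) for unital homomorphisms.

\begin{Corollary}
The unital products of order $m$ are the tensor, free, c-free and cyclic products. For $m=1$ there are exactly four: the derivative of the tensor product and the three rules \eqref{three}.
\end{Corollary}
{\it Proof.}
Adjoining units turns a unital product into an $R_m$-product. The latter determines the former, since a unital algebra is a quotient of its unitization. Taking for $b$ the unit of its algebra in \eqref{len3}, we see that neither sign is null. This leaves the listed products, all of which are defined on free products with identified units.
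\hfill$\blacksquare$\\

\begin{Remark}
{\rm Axiom (P4) is a real restriction. The cyclic Boolean and cyclic monotone products of \cite{AHL} do not satisfy it, which is why they are absent from Theorem \ref{main}.}
\end{Remark}

\section{Infinitesimal conditional freeness}

A pair $(\varphi_t,\psi_t)$ of maps of the form \eqref{jet} is a functional with values in $R=R_m\times R_m$. The c-free moment formulas define an $R$-product, which for $m=1$ is the infinitesimal conditional freeness of \cite[Section 9]{L}. One may try to deform these formulas by allowing all the terms of \eqref{univ}, with coefficients depending on $t$. This means that the maps $c_\pi$ are $R_m$-multilinear.

\begin{Theorem}\label{cfree}
Let $R=R_m\times R_m$. An $R$-product whose maps $c_\pi$ are $R_m$-multilinear, and which reduces to the c-free product modulo $t$, is given by the undeformed c-free formulas.
\end{Theorem}
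{\it Proof.}
The c-free product has $U^\pm=0$, $Q^\pm=0$ and $T^\pm_{(y,z)}=(z,z)$. So these identities hold modulo $t$, and by Proposition \ref{vanish} it suffices to prove them exactly.

Suppose that $U^s$ takes values in $t^kR$, where $k\geq1$. By \eqref{E4}, each of its values $j$ satisfies $j=U^s_j1\in t^{2k}R$. Iterating, we get $U^s=0$. By \eqref{E1} and \eqref{E2}, $T^s_y$ is then multiplication by $l(y)$, where $l$ is multiplicative and $R_m$-linear. The elements $l(1,0)$ and $l(0,1)$ are idempotents congruent to $0$ and $1$ modulo $t$, so they equal $0$ and $1$. Finally, if $Q^\pm$ take values in $t^kR$, then they take values in $t^{2k}R$, by \eqref{six} and \eqref{circ}. Hence $Q^\pm=0$.
\hfill$\blacksquare$\\

\section{Real infinitesimal freeness}

In this section $R=R_m$, algebras are unital and units are identified.

\begin{Definition}
{\rm A {\it real space} is a unital algebra with a linear involutive anti-automorphism $a\mapsto a^\top$ and a linear map $\Phi$ into $R$ such that
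\[
\Phi(1)=1,\qquad\Phi(ab)=\Phi(ba),\qquad\Phi(a^\top)=\Phi(a).
\]
A {\it real deformation of freeness of order $m$} is a rule which makes the free product of two real spaces a real space and has the following properties:
\begin{enumerate}
\item it satisfies (P1), (P3) and (P4),
\item it is given by universal formulas \eqref{univ}, in which each letter of a block may be transposed and blocks are taken up to rotation and transposition of the whole word,
\item it reduces to the free product modulo $t$.
\end{enumerate}}
\end{Definition}

We first construct such rules. Given a family of real spaces, extend the scalars to $R$ and let $\Phi$ be their free product over $R$. A word is now called {\it reduced} if it is an alternating product of elements of ${\rm Ker}\,\Phi$, and {\it cyclically reduced} if its first and last labels also differ. Let $\Theta$ be the $R$-linear functional which vanishes on each $\A_i$ and on cyclically reduced words of odd length, is given on the other cyclically reduced words by
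\begin{equation}\label{theta}
\Theta(a_1\cdots a_{2k})=\prod_{l=1}^k\Phi(a_la_{k+l}^\top),
\end{equation}
and satisfies
\begin{equation}\label{rot}
\Theta(aya')=\Theta(a'ay)
\end{equation}
on reduced words $aya'$ in which $a,a'$ have the same label. Expression \eqref{theta} is the term found by C\'ebron and Mingo \cite{CM} for orthogonally invariant random matrices.

\begin{Lemma}\label{exist}
If $\kappa\in R$ and $\kappa^2=0$, then $\Phi+\kappa\Theta$ is a real deformation of freeness.
\end{Lemma}
{\it Proof.}
Formula \eqref{theta} is invariant under rotations of the word. Hence \eqref{rot} holds for all $a,a'\in\A_i$, provided that the reduced word $y$ neither begins nor ends with the label $i$. Every word outside $\A_i$ is a sum of such products $aya'$, so $\Theta(bx)=\Theta(xb)$ for $b\in\A_i$. Thus $\Theta$ is a trace. A trace is determined by its values on the $\A_i$ and on cyclically reduced words, so $\Theta$ is also invariant under the transpose.

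Only associativity remains to be checked. Split the labels into two groups, generating $\B_1$ and $\B_2$. Since $\kappa^2=0$, our rule applied to the restrictions of $\Phi+\kappa\Theta$ to $\B_1$ and $\B_2$ gives $\Phi+\kappa(\Phi'+\Theta_\B)$. Here $\Theta_\B$ is the functional $\Theta$ for the pair $\B_1,\B_2$, and $\Phi'$ is the derivative of the free product in the direction of the restrictions of $\Theta$. The trace $\Phi'$ agrees with $\Theta$ on $\B_1$ and $\B_2$. By the pyramid formula \eqref{pyr}, it vanishes on products $x_1\cdots x_{2k}$ of reduced words taken alternately from $\B_1$ and $\B_2$. So it suffices to show that
\[
\Theta(x_1\cdots x_{2k})=\prod_{l=1}^k\Phi(x_lx_{k+l}^\top).
\]
Both sides vanish unless $x_l$ and $x_{k+l}$ have the same sequence of labels for every $l$. In that case freeness factorizes each $\Phi(x_lx_{k+l}^\top)$ over the pairs of corresponding letters, and we obtain \eqref{theta}.
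\hfill$\blacksquare$\\

\begin{Theorem}\label{real}
The real deformations of freeness of order $m$ are exactly the rules $\Phi+\kappa\Theta$ with $\kappa\in R_m$ and $\kappa^2=0$.
\end{Theorem}
{\it Proof.}
Let $\Phi$ now denote the product given by an arbitrary real deformation. In the definition of a pure tuple we allow transposed entries. Lemma \ref{reduce} and the groupings (G1), (G2) then hold with the same proofs. By traciality and (P4), inserting a letter $c$ or $c^\top$ with a new extreme label multiplies a moment by $\Phi(c)$. As in Case 2 of Proposition \ref{four}, all $c_\pi$ are therefore $R$-multilinear.

To a pure pair $(a,a')$ we now assign $u=(\Phi(aa'),\Phi(aa'^\top))$, and similarly $v,w$ to $(c,c'),(b,b')$. If the label of $a$ is smaller than that of $b$, write
\[
\Phi(aba'b')=Q(u,w)=p\,u_1w_1+q\,u_1w_2+q'u_2w_1+\kappa\,u_2w_2,
\]
where $p,q,q',\kappa\in\m$. By traciality, this also describes the words of length four which begin with the larger label. Let $c$ have the middle label. The groupings $(ac)b(c'a')b'$ and $a(cbc')a'b'$ give
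\[
Q\big((u_1v_1,Q(\bar u,\bar v)),w\big)=Q\big(u,(Q(v,w),Q(v,\bar w))\big).
\]
The coefficients of $u_1v_1w_1$, $u_1v_1w_2$ and $u_2v_2w_1$ yield
\[
p+\kappa q'=p^2+q^2,\qquad q+\kappa^2=2pq,\qquad pq'=q'^2+\kappa^2.
\]
Reversing the order of the labels interchanges $q$ and $q'$, so $q'+\kappa^2=2pq'$ as well. Therefore $q=q'=-\kappa^2/(1-2p)$, and
\[
\kappa^2=q'(p-q')\in\kappa^2\m.
\]
It follows that $\kappa^2=0$, then $q=q'=0$, and finally $p=p^2=0$.

It remains to show that $\Phi$ agrees with the rule of Lemma \ref{exist} for this $\kappa$. We use induction on the length. They agree up to length four, and alternating words of odd length in two algebras are shortened by traciality. Let $\Delta$ be the difference of the leading parts for the word $a_1b_1\cdots a_kb_k$, where $k\geq3$. As in Proposition \ref{tensor}, $\Delta({\bf x},\cdot)=0$ for every vector ${\bf x}$ obtained by a substitution.

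Let $\sigma$ be a block containing all the letters $a_l$. Represent it by a cyclic word in which some $a_j$ is not transposed, and let $a_i$ or $a_i^\top$ be the next letter. Replace $a_j$ by $a_jc'$, and replace $a_i$ by $c$ or $c^\top$, respectively. Let $\Phi(c'c)=1$ and $\Phi(c'c^\top)=0$. Let $\sigma$ with $a_i$ deleted have moment $1$, and let all other blocks in the letters $a_l$, $l\neq i$, have moment $0$.

In the free product, a cyclic word in the substituted letters has moment zero unless $c'$ is adjacent to $c$, up to transposes. If they are adjacent, the moment factorizes. It is then $1$ for $\sigma$ and $0$ for every other block. Thus ${\bf x}\equiv e_\sigma$ modulo $t$. By Nakayama's lemma, these vectors generate the $R$-module of all vectors. Hence $\Delta=0$, and Lemma \ref{reduce} completes the induction.
\hfill$\blacksquare$\\

For $m=1$ every multiple of $t$ is an admissible $\kappa$. The value $\kappa=0$ gives infinitesimal freeness, and $\kappa=t$ gives its real version.

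A correction of the same kind appears in finite free probability (see \cite{AGP}). The finite free convolution \cite{MSS} of monic polynomials $\sum_k(-1)^ke_kz^{d-k}$ and $\sum_k(-1)^ke'_kz^{d-k}$ has coefficients
\[
e''_k=\sum_{i+j=k}\frac{(d-i)!\,(d-j)!}{d!\,(d-k)!}\,e_ie'_j.
\]
Let $M_k,M'_k,M''_k$ be the moments of the three root distributions. If $M_1=M_1'=0$, Newton's identities give
\begin{equation}\label{finite}
M''_4=M_4+M'_4+\Big(4-\frac{2t}{1-t}\Big)M_2M'_2,\qquad t=\frac1d.
\end{equation}

\begin{Corollary}
Every real deformation of freeness of order $m\geq2$ reduces modulo $t^2$ to ordinary infinitesimal freeness. In particular, none of them extends real infinitesimal freeness. None of them gives \eqref{finite} for sums of centered symmetric variables, even modulo $t^2$.
\end{Corollary}
{\it Proof.}
For $m\geq2$, the equation $\kappa^2=0$ implies $\kappa\in t^2R_m$. If $a=a^\top$ and $b=b^\top$ are centered and have different labels, then
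\[
\Phi((a+b)^4)=\Phi(a^4)+\Phi(b^4)+(4+2\kappa)\Phi(a^2)\Phi(b^2),
\]
whereas \eqref{finite} requires $\kappa\equiv-t$ modulo $t^2$.
\hfill$\blacksquare$\\

\end{document}
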